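# SHARP GROWTH AND ATTAINMENT BOUNDS FOR ENTROPY-LIKE MOMENT PROBLEMS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth entropy with positive second derivative is minimized on $[-1,1]$, subject to matching the power moments up to order $n$ of a strictly positive function with Hölder exponent $\alpha\le 1/2$. The pointwise Fenchel gap between this function and the dual solution is shown to be $O(n^{1-2\alpha})$. The best constant is found, and in a natural normalization it is the same for every entropy. For $\alpha<1/2$ it follows that Burg's estimate can be as large as $\exp(Kn^{1-2\alpha})$ along a subsequence, even for nearly constant data. If instead the conjugate of the entropy is finite at the end of its domain, the primal problem can have no solution for infinitely many $n$. At $\alpha=1/2$ the critical Hölder constant for this failure is computed.

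**Key words.** convex programming, duality, entropy, moment problem, primal attainment, orthogonal polynomials

**AMS subject classifications.** primary 90C25, 44A60; secondary 41A44, 42C05

## 1. Introduction

A standard way to estimate a density $f$ on $T=[-1,1]$ from finitely many moments is to solve

$$
(\mathrm{EP}^n)\qquad
\begin{aligned}
\inf\quad&\int_T\phi(x(t))\,dt\\
\text{subject to}\quad&\int_T t^kx(t)\,dt=\int_T t^kf(t)\,dt,\quad k=0,\dots,n,\\
&x\ge0,\quad x\in L_1(T).
\end{aligned}
$$

Throughout, $n\geq1$ and $f$ is measurable, bounded, and bounded below by a positive constant. The function $\phi$ is closed and convex, equals $+\infty$ on $(-\infty,0)$, and is finite and $C^3$ on $(0,\infty)$ with $\phi''>0$. Write $\psi=\phi^*$ and $d=\lim_{x\to\infty}\phi(x)/x$, and let $\mathcal P_n$ denote the polynomials of degree at most $n$. The dual problem is

$$
(\mathrm{DEP}^n)\qquad \max\ \int_T\big(fq-\psi(q)\big)\,dt\quad\text{subject to}\quad q\in\mathcal P_n .
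$$

Let $q_n$ be its solution. Suppose that $d=\infty$, or that $d<\infty$ and

$$
c:=\lim_{y\uparrow d}(d-y)\psi'(y)>0. \tag{1.1}
$$

Then, by [Borwein and Lewis, Thm. 5.5, 1991a], $q_n<d$ and the continuous function $x_n=\psi'(q_n)$ solves $(\mathrm{EP}^n)$. Burg's entropy $-\log x$ has $c=1$. The entropy $1/x$, which supplies two of the counterexamples in that paper, has $c=0$.

One might hope to improve this theorem in two ways when $f$ is well behaved. The solution might be of moderate size, and hypothesis (1.1) might be unnecessary for large $n$. Our aim is to find how far each improvement is possible for Hölder continuous $f$.

Both questions are governed by the Fenchel gap

$$
B(a,y)=\phi(a)+\psi(y)-ay\qquad(a>0). \tag{1.2}
$$

Let $\Phi$ be a primitive of $\sqrt{\phi''}$. For $0<\alpha\le1/2$ and strictly positive $f\in C^\alpha(T)$, put

$$
H(f)=\lim_{\delta\downarrow0}\ \sup_{0<|t-t'|\le\delta}\frac{|\Phi(f(t))-\Phi(f(t'))|}{|t-t'|^\alpha}, \tag{1.3}
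$$

$$
A_\alpha=\frac{2^\alpha}{\pi}\int_0^{\pi/2}v^\alpha\sin v\,dv,\qquad N_\alpha=\sqrt2\,A_\alpha\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha+1)}. \tag{1.4}
$$

We shall prove that

$$
\limsup_{n\to\infty}\ n^{2\alpha-1}\max_T B(f,q_n)\le\tfrac12N_\alpha^2H(f)^2 . \tag{1.5}
$$

For every $\phi$, the bound is reached by functions uniformly as close to a constant as we please. When $\psi(d)<\infty$, this statement must include a term accounting for a point mass at $t=1$. There are two main consequences.

- Suppose $\alpha<1/2$, $d<\infty$ and $0<c<\infty$. Among functions with $H(f)=H$, the largest value of $\limsup n^{2\alpha-1}\log\|x_n\|_\infty$ is exactly $N_\alpha^2H^2/(2c)$. Thus $c$, of which the existence theorem uses only the sign, fixes the rate of growth.
- Suppose $\psi(d)<\infty$. For $\alpha<1/2$, attainment can fail for infinitely many $n$, however small $H(f)>0$ is. For $\alpha=1/2$ and $f(\pm1)=a$, the critical value of $H(f)$ is $\sqrt{2B(a,d)}/N_{1/2}$.

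That nonattainment takes the form of a singular measure is well known; see [Borwein and Lewis, 1993], [Léonard, 2010], and [Karlsson, Lindquist, and Ringh, 2016]. The closest quantitative results we know of are the convergence theorems for sufficiently smooth positive densities in [Borwein and Lewis, 1991b], [Barron and Sheu, 1991], and [P. Borwein and Lewis, 1994]. Their uniform estimates concern the situation in which $x_n$ stays close to $f$. For trigonometric moments, Burg's estimate is the reciprocal of the squared modulus of an orthogonal polynomial, which connects it with Steklov's problem [Aptekarev, Denisov, and Tulyakov, 2016]. That formula is not available for $(\mathrm{EP}^n)$.

The exponent $1/2$ is familiar from the linear theory of Legendre series ([Gronwall, 1913] and [Suetin, 1964]), and $N_\alpha$ comes from a linear calculation in the manner of [Nikol'skii, 1945]. However, linearization breaks down near $\pm1$, which is where both of our questions are decided. The main point of this paper is that the linearized problem nevertheless predicts the Fenchel gap there. The proof tests the optimality condition against multiples of $q_n'$. This idea is borrowed from [Pohozaev, 1965], and we turn it into a maximum principle by allowing the multiplier a pole at a critical point of $q_n$.

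We first derive this identity and apply it to two explicit examples. We then estimate the dual solution, study the linearized problem, and compare the two. The consequences for primal solutions come last.

## 2. Duality

The function $\psi$ is $C^1$ on $(-\infty,d)$. Its derivative vanishes to the left of $\phi'(0+)$, is the inverse of $\phi'$ on $(\phi'(0+),d)$, and tends to $\infty$ at $d$. We write $\psi(d)=\lim_{y\uparrow d}\psi(y)$, which is infinite if $d=\infty$ or if (1.1) holds. The function $B(a,\cdot)$ is convex and nonnegative, and vanishes only at $\phi'(a)$.

The first result is essentially known (cf. [Borwein and Lewis, 1993]).

**PROPOSITION 2.1.** *The problem $(\mathrm{DEP}^n)$ has a unique solution $q=q_n$. The set $Z=\{q=d\}$ is finite, $x=\psi'(q)$ is integrable and not almost everywhere zero, and $\psi(q)$ is absolutely continuous. There is a unique measure $\nu=\nu_n\ge0$ on $Z$ such that $\mu=x\,dt+\nu$ satisfies*

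$$
\int p\,d\mu=\int pf\,dt\qquad(p\in\mathcal P_n). \tag{2.2}
$$

*The problem $(\mathrm{EP}^n)$ has a solution if and only if $\nu=0$, and the solution is then $x$. If $\psi(d)=\infty$, then $Z$ is empty.*

*Proof.* By [Borwein and Lewis, Cor. 2.6, 1991a], the primal and dual values agree and a dual solution $q\le d$ exists. If $p\in\mathcal P_n$ and $\max p<d$, monotone convergence of difference quotients gives
$$\int\psi'(q)(p-q)\ge\int f(p-q),$$
where $\psi'(d)=\infty$. The choice $p=q-1$ shows that $x\in L_1$. Hence $q\not\equiv d$, and $Z$ has at most $n$ points.

If $p_1\in\mathcal P_n$ is negative on $Z$, we may take $p=q+\lambda p_1$ with $\lambda>0$ small, and obtain $\int(f-x)p_1\le0$. Farkas' lemma now gives $\nu$, which is unique by interpolation.

The measure $\nu$ alone cannot satisfy (2.2): it is zero if $d=\infty$, and otherwise it annihilates $d-q$. So $x>0$ on a nonnull set. On this set $q$ takes values where $\psi$ is strictly convex. Any other dual solution therefore agrees with $q$ there, and hence everywhere.

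Off $Z$, the derivative of $\psi(q)$ is $xq'\in L_1$. Thus $\psi(q)$ is bounded and absolutely continuous, and $Z$ is empty if $\psi(d)=\infty$.

Finally, a feasible $y$ is optimal exactly when $\int(\phi(y)+\psi(q)-yq)=0$, that is, when $y=x$ almost everywhere. The function $x$ is feasible exactly when $\nu=0$. □

The next result says that $q(1)$ increases with the last moment.

**LEMMA 2.3.** *Suppose $f$ and $\tilde f$ have the same moments of order less than $n$, and $\int t^n\tilde f>\int t^nf$. Then the dual solutions satisfy $\tilde q(1)\ge q(1)$.*

*Proof.* Put $p=\tilde q-q$ and suppose $p(1)<0$. Let $p_1=-\prod(t-t_j)$, where $t_j$ runs over the zeros of $p$ in $T$, with multiplicity. Then $p/p_1$ is a polynomial that is positive on $T$.

Each of $p(\tilde x-x)\,dt$, $p\tilde\nu$ and $-p\nu$ is a nonnegative measure, so the same holds with $p_1$ in place of $p$. But the coefficient of $t^n$ in $p_1$ is nonpositive, so $\int p_1\,d(\tilde\mu-\mu)\le0$. Hence $\tilde x=x$ almost everywhere. Since $x>0$ on a nonnull set, $p\equiv0$, a contradiction. □

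Call $t_0\in T$ *stationary* if $t_0=\pm1$ or $q'(t_0)=0$. For such a point define

$$
X(t)=\frac{1-t^2}{t_0-t}=t+t_0+Y(t),\qquad Y(t)=\frac{1-t_0^2}{t_0-t}. \tag{2.4}
$$

Then $Xq'\in\mathcal P_n$, and $X'=1+(1-t_0^2)/(t-t_0)^2\ge1$.

**LEMMA 2.5.** *Suppose $D$ is absolutely continuous on $T$ and $D'=(x-f+r)q'$, with $r\in L_\infty$. Then*

$$
2D(1)+2\nu\{1\}q'(1)=\int D\,dt+\int r(1+t)q'\,dt. \tag{2.6}
$$

*If $t_0$ is stationary and is a local maximum point of $D$, then*

$$
\int\big(D(t_0)-D\big)X'\,dt\le\int rXq'\,dt. \tag{2.7}
$$

*Proof.* For any stationary $t_0$, the polynomial $Xq'$ vanishes on $Z\setminus\{t_0\}$. Indeed, $q'=0$ at interior points of $Z$, and $X=0$ at endpoints other than $t_0$. If $t_0\in Z$, then $q$ is maximal at $t_0$, so $(Xq')(t_0)\ge0$. By (2.2),

$$
\int XD'\,dt=\int rXq'\,dt-\nu\{t_0\}(Xq')(t_0).
$$

Now integrate by parts on each side of $t_0$, using the primitive $D-D(t_0)$. There is no boundary term at $t_0$, because $XD'\in L_1$ and $|X|$ increases towards $t_0$, so that
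$$|X(t)|\,|D(t)-D(t_0)|\le\Big|\int_t^{t_0}|XD'|\Big|\to0.$$
This gives (2.7), and the case $t_0=1$ gives (2.6). □

## 3. Examples

From now on $t=\cos\theta$. Let $\chi_n(t)=\operatorname{sgn}\sin((n+1)\theta)$. It is classical that

$$
\int t^k\chi_n\,dt=0\quad(k<n),\qquad\int t^n\chi_n\,dt=2^{1-n}. \tag{3.1}
$$

Take $f=1+\eta\chi_n$ with $0<\eta<1$, and let $\phi(x)$ be $-\log x$ or $1/x$. In both cases $\phi'(1)=-1$ and $d=0$. The gap $B(1,-1+u)$ equals $-\log(1-u)-u$ in the first case and $(1-\sqrt{1-u})^2$ in the second. Both expressions are at most $u^2$ for $|u|\le1/2$.

Up to a constant, the dual objective is $\eta\int\chi_nq-\int B(1,q)$. At $-1+\frac\eta2\cos n\theta$ this is at least $\eta^2/2-\eta^2/4$. Hence $\eta\int\chi_nq_n\ge\eta^2/4$.

Apply (2.6) with $D=B(1,q_n)$ and $r=\eta\chi_n$. Since $(1+t)q_n'-nq_n\in\mathcal P_{n-1}$, we obtain

$$
B(1,q_n(1))+\nu_n\{1\}q_n'(1)\ge n\eta^2/8. \tag{3.2}
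$$

Lemma 2.3, applied to the functions $1$ and $f$, also gives $q_n(1)\ge-1$.

*Example* 3.3. Let $\phi(x)=-\log x$. Then $\nu_n=0$, and (3.2) gives $x_n(1)\ge e^{n\eta^2/8}$, although a feasible function lies between $1-\eta$ and $1+\eta$.

*Example* 3.4. Let $\phi(x)=1/x$. Then $B(1,q_n(1))\le B(1,0)=1$. If $n\eta^2>8$, it follows that $\nu_n\{1\}>0$, so $(\mathrm{EP}^n)$ has no solution.

In these examples $f$ is discontinuous and changes with $n$. We turn next to a fixed continuous $f$.

## 4. Dual solutions

Fix $0<\alpha\le1/2$ and a strictly positive $f\in C^\alpha(T)$. Put

$$
g=\phi'(f),\qquad w=\psi''(g)=1/\phi''(f),\qquad \varepsilon=n^{-\alpha},\qquad L=\log n,
$$

$$
\ell=50L/n,\qquad\kappa=L^5/n,\qquad s=\max\{|\sin\theta|,\kappa\}.
$$

Functions of $t$ are also regarded as even periodic functions of $\theta$, and a dot denotes $d/d\theta$. The norms $\|\cdot\|_p$ refer to $dt$.

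We shall need to perturb the data slightly. Fix $C_0$, and let $\hat f$ be any measurable function with $|\hat f-f|\le C_0\varepsilon$. In this section $q,x,\nu,\mu$ are the objects that Proposition 2.1 associates with $\hat f$.

Constants $C$ depend only on $\phi,f,\alpha,C_0$, and $n$ is large in terms of the same data. We write $U\lesssim V$, or $U=O^*(V)$, when $|U|\le CL^CV$.

By the theorems of Jackson and Bernstein, there are polynomials $g_n$ of degree at most $n/2$ with

$$
|g-g_n|+n^{-1}|\dot g_n|+n^{-2}|\ddot g_n|\le C\varepsilon. \tag{4.1}
$$

Put $u=q-g_n$. For $a$ in a fixed compact neighborhood of $f(T)$ in $(0,\infty)$, the gap $B(a,y)$ is comparable to $|y-\phi'(a)|^2$ when $y$ is near $\phi'(a)$. By convexity, for all $y$,

$$
|y-\phi'(a)|\le C\big(B(a,y)^{1/2}+B(a,y)\big). \tag{4.2}
$$

Every $p\in\mathcal P_n$ is reproduced by convolution in $\theta$ with the dilate, by $n$, of a Schwartz function whose Fourier transform is $1$ on $[-1,1]$. Therefore

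$$
|p(\theta)|+\frac{|\dot p(\theta)|}{n}+\frac{|\ddot p(\theta)|}{n^2}\le Cn\int_{\mathbb R}\frac{|p(\theta')|\,d\theta'}{(1+n|\theta-\theta'|)^3}. \tag{4.3}
$$

We use this together with $s(\theta)/s(\theta')\le1+n|\theta-\theta'|$ and $\int_0^\pi d\theta/s\le CL$.

**LEMMA 4.4.**

(i) *$\|q\|_\infty\le Cn^2$.*

(ii) *$\mu\{|\theta-\theta_0|\le1/n\}\lesssim s(\theta_0)/n$ for all $\theta_0\in[0,\pi]$.*

(iii) *Every component of $\{|q-g|>L\varepsilon\}$ has $\theta$-length at most $2\ell$.*

*Proof.* Dual optimality gives $\int B(\hat f,q)\le\int B(\hat f,g_n)\le C$. Thus $\|q\|_1\le C$ by (4.2), and (i) follows from Nikol'skii's inequality $\|q\|_\infty\le Cn^2\|q\|_1$.

Let $j=\lceil5L\rceil$ and $m=\lfloor n/j\rfloor$, and define

$$
k_0(\theta)=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^{2j},\qquad k=k_0(\theta-\theta_0)+k_0(\theta+\theta_0).
$$

Then $k\in\mathcal P_n$ and $0\le k\le2$. On $[0,\pi]$ we have $k\ge1/2$ for $|\theta-\theta_0|\le1/n$, and $k\le2n^{-10}$ for $|\theta-\theta_0|\ge\ell$. The equation $\int k\,d\mu=\int k\hat f\,dt$ gives (ii). It also gives

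$$
\Big|\int_{|\theta-\theta_0|\le\ell}k\,(d\mu-\hat f\,dt)\Big|\le Cn^{-10}.
$$

If $q-g>L\varepsilon$ throughout this window, then $x-\hat f\ge\varepsilon$ there. If $q-g<-L\varepsilon$ throughout, then $x-\hat f\le-\varepsilon$ and $\nu$ has no mass there. In either case the left side is at least $C^{-1}\varepsilon n^{-2}$, which is impossible. This proves (iii). □

We now replace $B(f,q)$ by a function that is maximal at stationary points. Let $J$ be a component in (iii).

- If $q>g$ on $J$, put $y_J=\sup_Jg+L\varepsilon$, $a_J=\psi'(y_J)$, and $D=B(a_J,\max\{q,y_J\})$ on $J$.
- If $q<g$ on $J$, put $y_J=\inf_Jg-L\varepsilon$, $a_J=\psi'(y_J)$, and $D=B(a_J,\min\{q,y_J\})$ on $J$.

Elsewhere put $D=0$. Note that $D$ tends to zero at any end of $J$ that does not belong to $J$.

Call $J$ *active* if $D\not\equiv0$ on $J$. In that case $D$ attains its maximum over $J$ at a local extremum $t_J\in J$ of $q$, so $t_J$ is stationary. If $q$ is constant there are no active components, so in all cases there are finitely many. It follows that $D$ is absolutely continuous.

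By (iii), $g$ oscillates by at most $CL\varepsilon$ on each $J$. In particular $|q-g|\le CL\varepsilon$ wherever $D=0$. Taking $r=\hat f-a_J$ where $D>0$ and $r=\hat f-x$ elsewhere, we obtain

$$
D'=(x-\hat f+r)q',\qquad|r|\le CL\varepsilon. \tag{4.5}
$$

From (4.2) and $\partial B/\partial a=\phi'(a)-y$ we also have

$$
|u|\le C(L\varepsilon+D^{1/2}+D),\qquad|D-B(f,q)|\le CL\varepsilon(|u|+L\varepsilon). \tag{4.6}
$$

**LEMMA 4.7.** *Suppose $M\ge L^4\varepsilon^2$ and $D\le2M/s$. Put $\omega=(M/s)^{1/2}+M/s$. Then $|u|+n^{-1}|\dot q|+n^{-2}|\ddot q|\le C\omega$. If $t_0=\cos\theta_0$ is stationary and $s_0=s(\theta_0)$, then*

$$
\int|q'|\,dt\le CnL(M^{1/2}+M),\qquad\int|Yq'|\,dt\le CnL\big((Ms_0)^{1/2}+M\big). \tag{4.8}
$$

*Proof.* By (4.6), $|u|\le C\omega$. The derivative bounds follow from (4.3) and (4.1), and they give the first integral estimate.

For the second we may assume $|t_0|<1$. Concavity of the sine gives

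$$
|t-t_0|\ge\pi^{-1}|\theta-\theta_0|\sin\theta_0, \tag{4.9}
$$

so $|Y|\le\pi s_0/|\theta-\theta_0|$.

Where $|\theta-\theta_0|\le s_0/2$, we have $|\dot q|\le Cn\omega(\theta_0)\min\{1,n|\theta-\theta_0|\}$, since $\dot q(\theta_0)=0$. This region contributes at most $CnLs_0\omega(\theta_0)$, which is of the required size.

Elsewhere $s\le3|\theta-\theta_0|$, so $|Y|\le C\min\{1,(s_0/s)^{1/2}\}$. Thus $|Y|\omega\le C((Ms_0)^{1/2}+M)/s$, and integration completes the proof. □

The following estimate is the key step. It holds even where $q$ is far from $g$.

**PROPOSITION 4.10.** *The hypothesis of Lemma 4.7 holds with $M=L^{15}\varepsilon^2$. Consequently,*

$$
|u|+\frac{|\dot q|}n\lesssim\frac{\varepsilon}{\sqrt s}+\frac{\varepsilon^2}s,\qquad B(f,q)\lesssim\frac{\varepsilon^2}s,\qquad|D-B(f,q)|\lesssim n\varepsilon^3. \tag{4.11}
$$

*Proof.* We may assume that some component is active. For this proof let $M$ be the maximum of $s(t_J)D(t_J)$ over the active components. Suppose it is attained at $t_0=t_{J_0}$, and put $D_0=D(t_0)=M/s_0$.

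On an active $J$ we have $s\le s(t_J)+2\ell\le2s(t_J)$. Hence $D\le2M/s$ on $T$, and we must show that $M\le L^{15}\varepsilon^2$.

We may assume $M\ge L^4\varepsilon^2$. By (2.7), (4.5) and (4.8),

$$
I:=\int(D_0-D)X'\,dt\le CnL^2\varepsilon(M^{1/2}+M). \tag{4.12}
$$

We claim that $I\ge nM/L^5$.

*Case 1: $\sin\theta_0\le\kappa$.* Here $D_0=M/\kappa$ is the global maximum of $D$. Since $X'\geq1$,
$$I\ge2D_0-\int D\,dt\ge 2M/\kappa-2\pi M\ge M/\kappa,$$
as claimed.

*Case 2: $\sin\theta_0>\kappa$.* Let $\theta_1$ be a zero of $D$ nearest to $\theta_0$, and put $\delta=|\theta_1-\theta_0|\le2\ell$. Then $D\le D_0$ for $|\theta-\theta_0|\le\delta$. Put $y=y_{J_0}$ and $m=|q(t_0)-y|$. Between $\theta_0$ and $\theta_1$, the values of $q$ lie between $y$ and $q(t_0)$, and $q=y$ at $\theta_1$. Since $D_0\ge L^4\varepsilon^2$, we have $m\ge\varepsilon\ge n^{-1/2}$.

We first bound the positive part of the integrand from below. Let $j=\lceil1000L\rceil$, and let $Q$ be the Taylor polynomial of $q$ in the variable $\theta$, at $\theta_0$, of degree $j-1$. By Bernstein's inequality and Lemma 4.4(i), for $|\theta-\theta_0|\le2\ell$,

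$$
|q-Q|\le Cn^2(100L)^j/j!\le n^{-1}\le m/10.
$$

Markov's inequality for $Q-y$ gives $|\dot Q|\le4j^2m/\delta$ between $\theta_0$ and $\theta_1$. Hence $|q-y|\le m/2$ on the subinterval of length $\delta/(20j^2)$ adjacent to $\theta_1$. By convexity of $B(a_{J_0},\cdot)$, we have $D\le D_0/2$ there.

Within $2\ell$ of $\theta_0$, $\sin\theta$ is comparable to $s_0$. So $X'\,|dt|\ge C^{-1}s_0\delta^{-2}\,d\theta$ on this subinterval, and

$$
\int(D_0-D)_+X'\,dt\ge\frac{D_0s_0}{CL^2\delta}. \tag{4.13}
$$

Next suppose $D(t)>D_0$. Then $|\theta-\theta_0|\ge\delta$, and $t$ lies in an active component $J$, so

$$
D(t)-D_0\le D_0\,\frac{s_0-s(t_J)}{s(t_J)}\le2D_0\,\frac{|\theta-\theta_0|+2\ell}{s}.
$$

By (4.9), $X'\,|dt|\le Cs\,|\theta-\theta_0|^{-2}d\theta$. Therefore

$$
\int(D-D_0)_+X'\,dt\le CD_0\Big(\log\frac\pi\delta+\frac\ell\delta\Big)\le\frac{CD_0L^2}{n\delta}.
$$

Since $s_0\ge L^5/n$, this is at most half the right side of (4.13). Thus
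$$I\ge \frac{M}{CL^2\ell}\ge \frac{nM}{L^5},$$
and the claim is proved.

Now (4.12) gives $M\le CL^7\varepsilon(M^{1/2}+M)$. As $L^7\varepsilon\to0$, it follows that $M\le CL^{14}\varepsilon^2\le L^{15}\varepsilon^2$. The estimates (4.11) follow from Lemma 4.7, (4.6), and $\sqrt n\le n\varepsilon$. □

## 5. The linearized problem

Let $S_n$ be the orthogonal projection onto $\mathcal P_n$ in $L_2(w\,dt)$, and let $K_n$ be its kernel. Formal linearization of (2.2) replaces $q_n$ by $S_ng$. Define the normalized endpoint errors

$$
e_n^\pm=\sqrt{w(\pm1)}\,(S_ng-g)(\pm1).
$$

We use the following classical facts.

**THEOREM 5.1.** *Let $W=(1-t)^iw$, where $i\in\{0,1\}$ and $w$ is positive and Hölder continuous on $T$. Let $p_n(W)$ be the orthonormal polynomials for $W$, with leading coefficients $\gamma_n(W)>0$. Then:*

(i) $|p_n(W;t)|\le C(\sqrt{1-t}+1/n)^{-i-1/2}(\sqrt{1+t}+1/n)^{-1/2}$.

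(ii) $2^{-n}\gamma_n(W)\to\pi^{-1/2}\exp\big(-\frac1{2\pi}\int_0^\pi\log W\,d\theta\big)$.

(iii) *$\sqrt{W\sin\theta}\,p_n(W)-\sqrt{2/\pi}\cos(n\theta+\beta)\to0$ in $L_2([0,\pi],d\theta)$, where $\beta$ is the conjugate function of $\frac12\log(W|\sin\theta|)$.*

*Proof.* For (i), see [Badkov, 1974]. Parts (ii) and (iii) are Szegő's asymptotics; see [Szegő, Chap. XII, 1975] and [Simon, Chap. 3, 2011]. □

Write $p_n,\gamma_n$ in the case $i=0$, and $\tilde p_n,\tilde\gamma_n,\beta$ in the case $i=1$. By (ii), $\tilde\gamma_n/\gamma_n\to\sqrt2$.

The polynomial $(t-1)\tilde p_n$ is a combination of $p_{n+1}$ and $p_n$. The Christoffel–Darboux formula can therefore be written

$$
(t-t')K_n(t,t')=\frac{\gamma_n}{\tilde\gamma_n}\big[(t-1)\tilde p_n(t)p_n(t')-(t'-1)\tilde p_n(t')p_n(t)\big]. \tag{5.2}
$$

In particular, $K_n(t,1)=(\gamma_n/\tilde\gamma_n)p_n(1)\tilde p_n(t)$.

Put $w_n=\psi''(g_n)$, so that $|w-w_n|+n^{-1}|\dot w_n|\le C\varepsilon$.

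**LEMMA 5.3.**

(i) *$|S_nh|\lesssim s^{-1/2}\|h\|_\infty$ for all $h\in L_\infty$.*

(ii) *If $p\in\mathcal P_n$ and $|p|\lesssim s^{-1/2}$, then $\int(1+t)wpp'\,dt=w(1)p(1)^2+O^*(n\varepsilon)$.*

(iii) *$w(1)p_n(1)^2\sim n$.*

*Proof.* (i) By reflection, assume $t\ge0$. Theorem 5.1(i) gives $|p_k|\lesssim s^{-1/2}$ for $k\le n$, and $|(1-t)\tilde p_n|\lesssim\sqrt{1-t}\,s^{-1/2}$. Also $|\sqrt{1-t}-\sqrt{1-t'}|\ge C^{-1}|\theta-\theta'|$. From the sum defining $K_n$ and from (5.2),

$$
|K_n(t,t')|\lesssim\big(s(\theta)s(\theta')\big)^{-1/2}\min\{n,|\theta-\theta'|^{-1}\}.
$$

Integration in $t'$ gives (i).

(ii) By (4.3), $|\dot p|\lesssim ns^{-1/2}$. So replacing $w$ by $w_n$ changes either side by $O^*(n\varepsilon)$. Moreover,

$$
\int(1+t)w_npp'\,dt=w_n(1)p(1)^2-\tfrac12\int\big(w_n+(1+t)w_n'\big)p^2\,dt,
$$

and the last integral is $O^*(n\varepsilon)$.

(iii) Take $p=p_n$ in (ii). The integral equals $n$ by orthogonality. □

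The next two proofs adapt the pairing argument and the extremal wave used for Fourier sums in [Nikol'skii, 1945].

**PROPOSITION 5.4.** $\limsup n^{\alpha-1/2}|e_n^\pm|\le N_\alpha H(f)$.

*Proof.* By reflection it suffices to treat $e_n^+$. Put $h=g-g_n$ and $b=e^{i\beta}\sqrt{\cot(\theta/2)}\in L_1[0,\pi]$. We have $e_n^+=\sqrt{w(1)}\,(S_nh)(1)+O(\varepsilon)$.

The difference in Theorem 5.1(iii) is uniformly bounded, by part (i), and tends to zero in measure. The formula for $K_n(t,1)$ and Lemma 5.3(iii) therefore give

$$
n^{\alpha-1/2}e_n^+=\pi^{-1/2}\operatorname{Re}\int_0^\pi n^\alpha h\sqrt w\,e^{in\theta}b\,d\theta+o(1).
$$

For a function $G$ define
$$z_n[G]=\tfrac12n^\alpha\big(G(\theta)-G(\theta+\pi/n)\big)e^{in\theta}.$$
If $\zeta\in C_c^\infty(0,\pi)$, then $\int g_ne^{in\theta}\zeta\,d\theta=O(1/n)$, because $g_n$ is bounded and has degree at most $n/2$. A translation by $\pi/n$ then shows that
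$$\int\big(n^\alpha he^{in\theta}-z_n[g]\big)\zeta\,d\theta\to0.$$
The expression in parentheses is uniformly bounded, so this holds for every $\zeta\in L_1$.

Let $F=\Phi(f)$. Taylor's formula gives $\sqrt w\,z_n[g]=z_n[F]+O(\varepsilon)$. Hence

$$
n^{\alpha-1/2}e_n^+=\pi^{-1/2}\operatorname{Re}\int_0^\pi z_n[F]\,b\,d\theta+o(1). \tag{5.5}
$$

For an interval $I\subset[0,\pi]$ we have $\int_Iz_n[F]=n^\alpha\int_IFe^{in\theta}+o(1)$. Given $\xi\in\mathbb R$, divide $I$, apart from two pieces of length $O(1/n)$, into intervals of length $\pi/n$ centered at zeros $\theta_j$ of $\sin(n\theta+\xi)$. The integral of $F\sin(n\theta+\xi)$ over one of these has modulus

$$
\frac1n\Big|\int_0^{\pi/2}\big(F(\theta_j+\tfrac vn)-F(\theta_j-\tfrac vn)\big)\sin v\,dv\Big|\le\frac{\pi A_\alpha}{n^{1+\alpha}}\big(H(f)+o(1)\big)\sin^\alpha\theta_j,
$$

uniformly in $j$ and $\xi$. Thus
$$\limsup\Big|\int_Iz_n[F]\,d\theta\Big|\le A_\alpha H(f)\int_I\sin^\alpha\theta\,d\theta.$$
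Now approximate $b$ in $L_1$ by step functions in (5.5), and use

$$
\int_0^\pi\sin^\alpha\theta\sqrt{\cot(\theta/2)}\,d\theta=\sqrt{2\pi}\,\frac{\Gamma(\alpha+\frac12)}{\Gamma(\alpha+1)}.\qquad\square
$$

**PROPOSITION 5.6.** *Let $0<\alpha\le1/2$ and $a,H,\eta>0$. There is a strictly positive $f\in C^\alpha(T)$ with $f(\pm1)=a$, $\|f-a\|_\infty\le\eta$ and $H(f)=H$, such that $n^{\alpha-1/2}e_n^+\to N_\alpha H$ along a sequence $n_k\to\infty$.*

*Proof.* Let $\Lambda(v)=2^{\alpha-1}|z|^\alpha\operatorname{sgn}z$, where $z=\arcsin(\cos v)$. Then
$$|\Lambda(v)-\Lambda(v')|\le|v-v'|^\alpha,\qquad \Lambda(v+\pi)=-\Lambda(v),$$
and the mean of $\Lambda(v)\cos v$ is $A_\alpha$. Mollification gives smooth functions $\Lambda_k$ that converge uniformly to $\Lambda$ and have the two displayed properties. Choose also $\zeta_k\in C_c^\infty(0,\pi)$ with $0\le\zeta_k\le1$ and $\zeta_k\to1$ pointwise. Fix a small $\eta'\in(0,1)$.

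We construct smooth functions $F_k=\Phi(a)+G_1+\dots+G_k$ on $T$ inductively, starting with $F_0=\Phi(a)$ and $n_0=1$. Given $F_{k-1}$, choose a smooth $\beta_k$ within $2^{-k}$, in $L_2$, of the phase $\beta$ belonging to the function $\Phi^{-1}(F_{k-1})$. Choose $0<\delta_k\le1/n_{k-1}$ so that

$$
|F_{k-1}(t)-F_{k-1}(t')|\le2^{-k}|t-t'|^\alpha\qquad(|t-t'|\le\delta_k).
$$

Consider

$$
G=Hn^{-\alpha}\zeta_k(\theta)\sin^\alpha\theta\;\Lambda_k(n\theta+\beta_k(\theta))
$$

as $n\to\infty$ with $k$ fixed. Its $\alpha$-Hölder seminorm in $t$ is at most $H+o(1)$. Indeed, pairs with $|t-t'|\ge n^{-1/2}$ contribute $o(1)$, while closer pairs meeting the support satisfy $|\theta-\theta'|\sin\theta=(1+o(1))|t-t'|$.

Also $z_n[G]=n^\alpha Ge^{in\theta}+o(1)$ uniformly. By the Riemann–Lebesgue lemma,

$$
\pi^{-1/2}\operatorname{Re}\int_0^\pi z_n[G]\,e^{i\beta_k}\sqrt{\cot(\theta/2)}\,d\theta \tag{5.7}
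$$

tends to $\pi^{-1/2}H\int\zeta_k\sin^\alpha\theta\sqrt{\cot(\theta/2)}\,d\theta$ times the mean of $\Lambda_k(v)\cos v$. These limits tend to $N_\alpha H$ as $k\to\infty$.

Let $G_k=G$, with $n=n_k\ge\pi/\delta_k$ so large that:

- the seminorm of $G_k$ is at most $H+2^{-k}$;
- $\|G_k\|_\infty\le\eta'2^{-k}\delta_k^\alpha$;
- (5.7) is within $2^{-k}$ of its limit.

Put $F=\lim F_k$ and $f=\Phi^{-1}(F)$. If $\eta'$ is small, all these functions are well defined and $\|f-a\|_\infty\le\eta$. Clearly $f(\pm1)=a$.

Write $F=F_{k-1}+G_k+\sum_{j>k}G_j$. For $\delta_{k+1}<|t-t'|\le\delta_k$, this decomposition bounds the Hölder quotient of $F$ by $H+4\cdot2^{-k}$. So $f\in C^\alpha$ and $H(f)\le H$.

The same decomposition gives $z_{n_k}[F]-z_{n_k}[G_k]\to0$ uniformly. Conjugation is bounded on $L_2$, so $\beta_k$ tends in $L_2$ to the phase belonging to $f$. The required limit now follows from (5.5) and (5.7). Finally, Proposition 5.4 forces $H(f)=H$. □

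## 6. The endpoint formula

We return to the setting of §4, with data $\hat f$. Define

$$
\Sigma^\pm=B\big(f(\pm1),q(\pm1)\big)+\nu\{\pm1\}\,|q'(\pm1)|,
$$

$$
h=g-g_n+(\hat f-f)/w,\qquad v=S_nh.
$$

Note that $q'(1)\geq0$ if $\nu\{1\}>0$. We have $|h|\le C\varepsilon$, so $|v|\lesssim\varepsilon s^{-1/2}$ by Lemma 5.3(i). The polynomials $u$ and $v$ need not be close at the endpoints, but they are close in the mean.

**LEMMA 6.1.** $\displaystyle\int_0^\pi\big(|u-v|+n^{-1}|\dot u-\dot v|\big)\,d\theta\lesssim\varepsilon^2$.

*Proof.* Let $p\in\mathcal P_n$. Since $\|p\|_\infty\le(n+1)\|p\|_2$,

$$
\int_0^\pi sp^2\,d\theta\le\|p\|_2^2+C\kappa^2\|p\|_\infty^2\lesssim\|p\|_2^2. \tag{6.2}
$$

Cover $[0,\pi]$ by consecutive intervals $I_j$ of length $1/n$. By (4.3) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_j\max_{I_j}(sp^2)\le C\int_0^\pi sp^2\,d\theta.$$
Lemma 4.4(ii) therefore gives $\int p^2\,d\mu\lesssim\|p\|_2^2$.

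Let $U=\{\sin\theta<L^{16}\varepsilon^2\}$. Since $\varepsilon^2\ge1/n$, Lemma 4.4(ii) also gives $\mu(U)\lesssim\varepsilon^4$. Hence $\int_U|p|\,d\mu\lesssim\varepsilon^2\|p\|_2$.

By (2.2) and the definition of $v$,

$$
\int w(u-v)p\,dt=\int\big(f+w(q-g)\big)p\,dt-\int p\,d\mu. \tag{6.3}
$$

Off $U$, Proposition 4.10 and Lemma 4.7 give $|q-g|\le CL^{-1/2}$. So $\nu$ has no mass there, and
$$|f+w(q-g)-x|\le C(q-g)^2\lesssim\varepsilon^2/s.$$
On $U$ we have $1\lesssim\varepsilon^2/s$, so $|f+w(q-g)|\lesssim\varepsilon^2/s$ by (4.11).

Since $\|1/s\|_2\lesssim1$, the right side of (6.3) is $O^*(\varepsilon^2\|p\|_2)$. Taking $p=u-v$ gives $\|u-v\|_2\lesssim\varepsilon^2$. The bound for $\int|u-v|\,d\theta$ follows from (6.2) and the Cauchy–Schwarz inequality. Bernstein's inequality in $L_1$ gives the bound for the derivative. □

**PROPOSITION 6.4.** $\Sigma^+=\frac12w(1)v(1)^2+O^*(n\varepsilon^3)$.

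*Proof.* Put $f_n=\psi'(g_n)$ and $E=B(f_n,q)$. Then
$$E'=(x-f_n)q'-w_ng_n'u.$$
As in Lemma 2.5, $\int(1+t)(x-\hat f)q'\,dt=-2\nu\{1\}q'(1)$. Hence

$$
2E(1)+2\nu\{1\}q'(1)=\int E\,dt+\int(1+t)\big[(\hat f-f_n)q'-w_ng_n'u\big]dt.
$$

By (4.11), $|E-B(f,q)|\le C\varepsilon(|u|+\varepsilon)\lesssim n\varepsilon^3$ and $\int E\,dt\lesssim\varepsilon^2$.

Next, $\hat f-f_n=wh+O(\varepsilon^2)$ and $w_n=w+O(\varepsilon)$. We also know that $|\dot g_n|\le Cn\varepsilon$ and $\int(|u|+n^{-1}|\dot q|)\,d\theta\lesssim\varepsilon$. Therefore

$$
2\Sigma^+=\int(1+t)w\big[h(g_n'+u')-g_n'u\big]dt+O^*(n\varepsilon^3).
$$

By Lemma 6.1, replacing $u$ by $v$ costs a further $O^*(n\varepsilon^3)$. Since $(1+t)(g_n'+v')\in\mathcal P_n$, we may then replace $h$ by $S_nh=v$ without changing the integral. The terms containing $g_n'$ cancel, leaving $\int(1+t)wvv'\,dt$. Now apply Lemma 5.3(ii) to $v/\varepsilon$. □

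We can now prove the main result. Write $\Sigma_n^\pm$ for $\Sigma^\pm$ when $\hat f=f$.

**THEOREM 6.5.** *Suppose $0<\alpha\le1/2$ and $f\in C^\alpha(T)$ is strictly positive. Then, as $n\to\infty$:*

(a) $\Sigma_n^\pm=\frac12(e_n^\pm)^2+O(n^{1-3\alpha}\log^Cn)$.

(b) $\max_TB(f,q_n)\le\max\{\Sigma_n^+,\Sigma_n^-\}+o(n^{1-2\alpha})$.

(c) *For each $\eta>0$ and all large $n$, if $e_n^+\ge\eta n^{1/2-\alpha}$, then $q_n(1)>\phi'(f(1))$.*

*Proof.* (a) When $\hat f=f$, we have $\sqrt{w(1)}\,v(1)=e_n^++O(\varepsilon)$. Proposition 5.4 gives $|e_n^+|\le C\sqrt n\,\varepsilon$. So (a) follows from Proposition 6.4 and reflection.

(b) By (4.11) it suffices to bound $\max D$. If $D\not\equiv0$, its maximum is attained at a stationary point $t_0$, and by reflection we may assume $t_0\ge0$. If $\sin\theta_0\ge n^{-1/2}$, then $D(t_0)\lesssim\sqrt n\,\varepsilon^2$, which is $o(n\varepsilon^2)$.

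Otherwise $1-t_0\le1/n$ and $s_0\le n^{-1/2}$. Use $X'\ge1$ in (2.7) and subtract (2.6). This gives

$$
2D(t_0)\le2D(1)+2\nu\{1\}q'(1)+\int r\,(Y+t_0-1)\,q'\,dt.
$$

By (4.5) and (4.8), the integral is $O^*\big(n\varepsilon^2(n^{-1/4}+\varepsilon)\big)$, which is again $o(n\varepsilon^2)$.

(c) Under the hypothesis, $0<v(1)\le C\sqrt n\,\varepsilon$. Put

$$
\tau=\frac{v(1)}{2^{1-n}\gamma_np_n(1)},\qquad\hat f=f-\tau\chi_n.
$$

By Theorem 5.1(ii) and Lemma 5.3(iii), $0<\tau\le C_0\varepsilon$ for some $C_0$ independent of $n$. Mark the objects belonging to $\hat f$ with a hat. By (3.1),
$$\hat v(1)=v(1)-\tau\int K_n(t,1)\chi_n(t)\,dt=0.$$
So $\hat\Sigma^+=o(n\varepsilon^2)$, by Proposition 6.4.

Lemma 2.3 gives $\hat q(1)\le q_n(1)$. If $q_n(1)\le\phi'(f(1))$, then $\nu_n\{1\}=0$ and

$$
\Sigma_n^+=B(f(1),q_n(1))\le B(f(1),\hat q(1))\le\hat\Sigma^+.
$$

For large $n$ this contradicts (a). □

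**COROLLARY 6.6.** *Under the assumptions of Theorem 6.5, inequality (1.5) holds. For the function and sequence of Proposition 5.6, we have $q_{n_k}(1)>\phi'(a)$ for large $k$, and*

$$
B(a,q_{n_k}(1))+\nu_{n_k}\{1\}\,q_{n_k}'(1)\sim\tfrac12N_\alpha^2H^2\,n_k^{1-2\alpha}. \tag{6.7}
$$

*Proof.* Combine Theorem 6.5 with Propositions 5.4 and 5.6. □

## 7. Special cases

The meaning of Corollary 6.6 for the primal problem depends on whether $\psi(d)$ is finite. If it is infinite, a solution always exists, and we obtain its worst-case size. Put
$$\Pi(x)=x\phi'(x)-\phi(x)=\psi(\phi'(x)).$$

**THEOREM 7.1.** *Suppose $\psi(d)=\infty$, $0<\alpha<1/2$, and $f\in C^\alpha(T)$ is strictly positive. Then*

$$
\limsup_{n\to\infty}\ n^{2\alpha-1}\,\Pi(\|x_n\|_\infty)\le\tfrac12N_\alpha^2H(f)^2.
$$

*If moreover $d<\infty$ and $0<c<\infty$, then for $1<p\le\infty$,*

$$
\limsup_{n\to\infty}\ n^{2\alpha-1}\log\|x_n\|_p\le\Big(1-\frac1p\Big)\frac{N_\alpha^2H(f)^2}{2c}.
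$$

*Both bounds hold with equality for the functions of Proposition 5.6.*

*Proof.* Here $\nu_n=0$. Also $B(a,y)/\psi(y)\to1$ as $y\uparrow d$, uniformly for $a$ in compact subsets of $(0,\infty)$. This is clear if $d<\infty$, and otherwise it follows from $\psi(y)/y\to\infty$. The first bound now follows from (1.5). For the extremal function, Corollary 6.6 forces $q_{n_k}(1)\to d$, and (6.7) gives equality.

If $0<c<\infty$, integration of (1.1) gives

$$
\psi(y)\sim c\log\frac1{d-y}\sim c\log\psi'(y)\qquad(y\uparrow d). \tag{7.2}
$$

This settles $p=\infty$. For finite $p$, the upper bound follows from
$$\|x_n\|_p\le\|f\|_1^{1/p}\|x_n\|_\infty^{1-1/p}.$$

For equality, let $n=n_k$ and $\delta=d-q_n(1)$. Lemma 4.4(i) and Markov's inequality give $|q_n'|\le Cn^4$. So $d-q_n\le2\delta$ on an interval of length $\delta/(Cn^4)$. Hence $\|x_n\|_p\ge C^{-1}n^{-4/p}\delta^{1/p-1}$, and (7.2) completes the proof. □

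The existence theorem [Borwein and Lewis, Thm. 4.8, 1991a] rests on the margin $d-\max q_n$ being positive. By (7.2), when $0<c<\infty$ this margin can be as small as
$$\exp\Big(-\Big(\frac{N_\alpha^2H^2}{2c}+o(1)\Big)n^{1-2\alpha}\Big)$$
along a subsequence, and it cannot be smaller on this scale.

If $\psi(d)$ is finite, the first term in (6.7) is bounded, and any excess must be carried by a point mass.

**THEOREM 7.3.** *Suppose $\psi(d)<\infty$.*

(a) *Let $\alpha=1/2$, and let $f\in C^{1/2}(T)$ be strictly positive with*

$$
N_{1/2}^2H(f)^2<2\min\{B(f(1),d),\,B(f(-1),d)\}.
$$

*Then $(\mathrm{EP}^n)$ has a continuous solution for all large $n$.*

(b) *Let $a,H,\eta>0$. Suppose either that $0<\alpha<1/2$, or that $\alpha=1/2$ and $N_{1/2}^2H^2>2B(a,d)$. Then there is a strictly positive $f\in C^\alpha(T)$, with $f(\pm1)=a$, $\|f-a\|_\infty\le\eta$ and $H(f)=H$, for which $(\mathrm{EP}^n)$ has no solution for infinitely many $n$.*

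*Proof.* (a) By (1.5) and the continuity of $f$, we have $B(f,q_n)<B(f,d)$ on a fixed neighborhood of $\{\pm1\}$ for all large $n$. Outside this neighborhood, $q_n\to\phi'(f)$ uniformly, by (4.11). So $q_n<d$ on $T$, and Proposition 2.1 applies.

(b) Take $f$ from Proposition 5.6. For large $k$ we have $\phi'(a)<q_{n_k}(1)\le d$, so the first term in (6.7) is at most $B(a,d)$. The right side of (6.7) has a strictly larger limit, possibly infinite. Hence $\nu_{n_k}\{1\}>0$, and by Proposition 2.1 there is no solution. □

The primal value is the same in every $L_p$ [Borwein and Lewis, Cor. 2.6, 1991a], so in (b) attainment fails in each of these spaces. We do not decide the case of equality in the condition of (a).

We finish with some of the objectives listed in [Borwein and Lewis, §5, 1991a].

*Examples* 7.4. In (i)–(iv), let $0<\alpha<1/2$, $H>0$ and $K=\frac12N_\alpha^2H^2$. Each formula is an asymptotic upper bound for every strictly positive $f\in C^\alpha$ with $H(f)=H$, and is reached along a subsequence by one such $f$.

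(i) $\phi(x)=-\log x$, or $\phi(x)=x\log x-(1+x)\log(1+x)$. Direct calculation gives $c=1$ in both cases, and the extremal growth is $\log\|x_n\|_\infty\sim Kn^{1-2\alpha}$.

(ii) $\phi(x)=x\log x-x$. The extremal growth is $\|x_n\|_\infty\sim Kn^{1-2\alpha}$.

(iii) $\phi(x)=x^p/p$, with $p>1$. The extremal growth is $\|x_n\|_\infty^p\sim\frac p{p-1}Kn^{1-2\alpha}$.

(iv) $\phi(x)=e^x-1$. The extremal growth is $\|x_n\|_\infty\sim(1-2\alpha)\log n$.

(v) $\phi(x)=1/x$. Here $d=0$, $B(a,0)=1/a$ and $\Phi(x)=-2\sqrt2\,x^{-1/2}$. Let $\alpha=1/2$ and $f(\pm1)=1$. Attainment holds for all large $n$ if the small-scale Hölder constant of $f^{-1/2}$, defined as in (1.3), is less than

$$
\frac1{2N_{1/2}}=\frac{\pi^{3/2}}{8\int_0^{\pi/2}\sqrt v\,\sin v\,dv}\approx0.712.
$$

No larger constant has this property.
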